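# Two Sharp Computational Thresholds for Learning Adaptive Sliced-Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Sliced-Wasserstein distances learn their distribution of slices from data. Ohana et al. (2023) gave such distributions a PAC-Bayesian certificate of discriminative power and proposed to maximize it. We determine the worst-case complexity of this maximization under the uniform prior. For order two it is governed by $\tau=\lambda\|\Sigma\|/d$, where $\lambda$ is the inverse temperature, $\Sigma$ the pooled covariance and $d$ the dimension. There are three phases: i) for $\tau\le1/8$, the optimal distribution is the cone measure of a convex body and can be sampled in polynomial time, ii) for $1/8<\tau\le1/4$, the problem is NP-hard, yet it has an approximation scheme and its complexity is $\exp(\tilde\Theta(d^{1/3}))$, and iii) for $\tau>1/4$, constant-error approximation is NP-hard and the complexity is $\exp(\tilde\Theta(d))$. The lower bounds on running time assume the Exponential Time Hypothesis. We also find the optimal exponent for every order $1\le p<2$.

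## 1. Introduction

The Sliced-Wasserstein distance (SW) compares two measures through their one-dimensional projections (Rabin et al., 2012). Each projection costs only a sort, but in high dimension most directions carry little information. Several variants therefore choose directions from the data. Max-SW keeps the best one (Deshpande et al., 2019), distributional SW optimizes a constrained distribution (Nguyen et al., 2021), and energy-based SW weights directions by their transport cost (Nguyen & Ho, 2023).

Ohana et al. (2023) asked for a way to learn slices that are guaranteed to discriminate well. They bounded the population distance from below by the empirical distance minus a Kullback-Leibler penalty. Their method, PAC-SW, maximizes this bound by gradient ascent over von Mises-Fisher laws or neural networks. The bound is valid wherever the ascent stops, but nothing ensures that it is close to the best bound available.

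We ask whether the best bound can be reached efficiently. Gradient methods for learning slices are known to reach stationary points (Lin et al., 2020; Nietert et al., 2022), and recent methods still rely on local ascent (Nguyen, 2026). Exact computation is NP-hard for the unregularized kernel max-sliced problem (Wang et al., 2025). To our knowledge, the complexity of the regularized problem has not been determined.

We show that it changes twice as the penalty weakens, at explicit constants. The two thresholds come from the two formulations of optimal transport. The optimal slices point towards a uniform point of a star-shaped body. The primal formulation shows that this body is convex up to the first threshold. The dual formulation shows that it is nearly a union of few convex bodies up to the second. We prove that neither threshold can be improved by any algorithm, under standard hypotheses.

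Section 2 states the problem and the results we import. We then present *i)* the three phases for order two (Section 3), *ii)* extensions to large eigenvalues and lower orders (Section 4), and *iii)* an example separating our algorithm from existing ones (Section 5).

**Notations.** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. For $d\ge2$, $\mathbb B$ is the unit ball of $\mathbb R^d$ and $\rho_0$ is the uniform law on $\mathbb S^{d-1}$. The projection of a measure $\mu$ along $\theta$ is $\theta^*_\sharp\mu$. The symbols $\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors.

## 2. Background

### 2.1. The PAC-SW Problem

Fix $p\in[1,2]$, and let $\mu_n,\nu_n$ be uniform on $x_1,\dots,x_n$ and $y_1,\dots,y_n\in\mathbb R^d$. For $v\in\mathbb R^d$, set
$$H(v)=\min_{\pi}\frac1n\sum_{i=1}^n|\langle v,x_i-y_{\pi(i)}\rangle|^p .$$
The minimum is over permutations and is attained by sorting. On the sphere, $H(\theta)=\mathrm W_p^p(\theta^*_\sharp\mu_n,\theta^*_\sharp\nu_n)$, and the adaptive distance is $\mathrm{SW}_p^p(\mu_n,\nu_n;\rho)=\int H\,d\rho$. For $\lambda>0$, the PAC-SW objective is
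$$J(\rho)=\mathrm{SW}_p^p(\mu_n,\nu_n;\rho)-\lambda^{-1}\mathrm{KL}(\rho\|\rho_0).$$
The lower bound of Ohana et al. (2023, Theorem 2) equals $J(\rho)$ minus terms that do not involve $\rho$.

Let $Z=\int e^{\lambda H}d\rho_0$ and $d\rho_\lambda=Z^{-1}e^{\lambda H}d\rho_0$. Then
$$\lambda J(\rho)=\log Z-\mathrm{KL}(\rho\|\rho_\lambda).\tag{1}$$
The maximizer is thus the Gibbs law $\rho_\lambda$, which is also the slicing law of energy-based SW with exponential energy.

**Definition 1.** A randomized algorithm *solves PAC-SW with accuracy $\varepsilon$* if it

- (a) estimates $\log Z$ within $\varepsilon$ with probability at least $2/3$, and
- (b) draws slices from a law $\rho$ with $\mathrm{KL}(\rho\|\rho_\lambda)\le\varepsilon$, that is, $J(\rho)\ge\max J-\varepsilon/\lambda$.

Our algorithms do both tasks. Our lower bounds hold for each task separately.

**Scale of the data.** Let $\Sigma$ be the covariance matrix of the $2n$ pooled points. For every $\pi$,
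$$V_\pi:=\frac1n\sum_i(x_i-y_{\pi(i)})(x_i-y_{\pi(i)})^\top\preceq4\Sigma .\tag{2}$$
So $H^{1/p}$ is a minimum of seminorms bounded by $2\|\Sigma\|^{1/2}|v|$. On the sphere this gives
$$0\le H\le2^p\|\Sigma\|^{p/2},\qquad \mathrm{Lip}(H)\le p\,2^p\|\Sigma\|^{p/2}.\tag{3}$$
We write $\beta=\lambda/d$ and $N=n+d+\lambda\|\Sigma\|^{p/2}$.

### 2.2. Algorithms and Hardness Assumptions

As is customary in sampling, our running times count arithmetic operations, elementary functions and uniform random draws, and we take the eigendecomposition of $\Sigma$ as given. Lower bounds concern randomized Turing machines. All gaps in our reductions are inverse polynomial, so their data can be rounded to $O(\log d)$ bits.

The first imported result combines ellipsoidal rounding with random-walk volume estimation.

**Theorem 1** (Grötschel et al., 1988; Dyer et al., 1991). *Let $C\subset R\mathbb B$ be closed and convex, given by a separation oracle, with $R\ge1$. Let $v_0,\eta\in(0,1)$. In time polynomial in $d$, $\log(R/v_0)$ and $1/\eta$, one can either certify that $\mathrm{vol}(C)\le v_0$, or do both of the following: estimate $\mathrm{vol}(C)$ within a factor $1\pm\eta$ with probability $1-\eta$, and sample within total variation $\eta$ of the uniform law on $C$.*

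ETH denotes the hypothesis that randomized algorithms for 3-SAT need time exponential in the number of variables. We call a task NP-hard if a polynomial-time algorithm for it would give $\mathrm{NP}\subset\mathrm{BPP}$. Let $\mathrm{mc}(G)$ be the largest fraction of the edges of $G$ in a cut. Sparsification, quasilinear PCPs and linear-size reductions give the following.

**Theorem 2** (Papadimitriou & Yannakakis, 1991; Impagliazzo et al., 2001; Dinur, 2007). *There are constants $D$ and $g_0\in(0,1)$ with the following property. Given $\ell\in[0,1]$ and a multigraph $G$ on $m$ vertices with degrees in $[1,D]$, it is NP-hard to distinguish $\mathrm{mc}(G)\le\ell$ from $\mathrm{mc}(G)\ge\ell+g_0$. Under ETH, this takes time $\exp(\tilde\Omega(m))$.*

## 3. The Three Phases of PAC-SW

In this section $p=2$. Proofs are in Appendix A2.

### 3.1. Main Result

**Theorem 3.** *Fix $\tau>0$ and consider the instances with $\lambda\|\Sigma\|\le\tau d$. Let $\varepsilon,\zeta\in(0,1]$.*

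*(i) If $\tau\le1/8$, accuracy $\varepsilon$ is achievable in time $\mathrm{poly}(n,d,1/\varepsilon)$.*

*(ii) If $1/8<\tau\le1/4$, accuracy $\varepsilon$ is achievable in time*
$$\mathrm{poly}(1/\varepsilon)\,\exp\big(O(d^{1/3}\log d\,\log 2n)\big),$$
*and accuracy $\zeta d$ in time $\mathrm{poly}(d)\,(2n)^{O(\zeta^{-1/2}\log(2/\zeta))}$. Conversely, for each fixed $a\in[1/3,1)$, accuracy $d^a$ is NP-hard, and under ETH it takes time $\exp(\tilde\Omega(d^{(1-a)/2}))$.*

*(iii) If $\tau>1/4$, accuracy $\varepsilon$ is achievable in time $\mathrm{poly}(n,1/\varepsilon)\,e^{O(\tau d)}$. Conversely, for some $c(\tau)>0$, accuracy $c(\tau)d$ is NP-hard, and under ETH it takes time $\exp(\tilde\Omega(d))$.*

*The hard instances have $n=O(d^3)$.*

| | $\tau\le1/8$ | $1/8<\tau\le1/4$ | $\tau>1/4$ |
|---|---|---|---|
| Time for accuracy $1$ | polynomial | $\exp(\tilde\Theta(d^{1/3}))$ | $\exp(\tilde\Theta(d))$ |
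| Accuracy $\zeta d$, small fixed $\zeta$ | polynomial | polynomial | NP-hard |

*Table 1. Complexity of PAC-SW for $n\le\mathrm{poly}(d)$, under ETH.*

**Discussion.** When $\lambda\|\Sigma\|=\tau d$, accuracy $\zeta d$ means an error $\zeta\|\Sigma\|/\tau$ in the PAC-Bayesian bound. The first threshold therefore limits high-precision optimization, and the second limits optimization to a small constant error. In the middle phase, the upper and lower bounds match up to logarithms in the exponent at every accuracy $d^a$. With the usual choice $\lambda=\sqrt n$, the transitions occur at $n\|\Sigma\|^2=d^2/64$ and $n\|\Sigma\|^2=d^2/16$.

**Link with spin systems.** Ising models have a sharp spectral threshold between efficient sampling (Eldan et al., 2022) and NP-hardness (Galanis et al., 2024). Our first threshold is of that type. The middle phase relies on a feature of transport on the line: its dual potentials form a set of small metric entropy.

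### 3.2. Below the First Threshold

Consider the star-shaped body
$$K=\{r\theta:\ \theta\in\mathbb S^{d-1},\ 0\le r\le e^{\beta H(\theta)}\}.$$
Polar coordinates show that
$$Z=\frac{\mathrm{vol}(K)}{\mathrm{vol}(\mathbb B)},\qquad \frac v{|v|}\sim\rho_\lambda\ \text{ when $v$ is uniform in }K.\tag{4}$$

**Proposition 1.** *If $\lambda\|\Sigma\|\le d/8$, then $K$ is convex and $\mathbb B\subset K\subset\sqrt e\,\mathbb B$.*

Up to normalization, the best PAC-Bayesian bound is then the log-volume of a well-rounded convex body. Testing membership in this body costs one projection and sort.

The proof uses the semiconcavity of $H$, which Lin et al. (2020) and Nietert et al. (2022) used for local optimization. Encoding integrals as volumes of star bodies is classical (Ball, 1988). For smooth potentials, the convexity condition is a close relative of the curvature criterion of Bakry & Émery (1985).

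### 3.3. Between the Thresholds

For a fixed matching, the Hessian of the cost is at most $8\Sigma$. For a fixed pair of Kantorovich potentials, the Hessian of the dual objective is at most $4\Sigma$. Enumerating potentials thus doubles the admissible range of $\lambda$.

**Proposition 2.** *Let $\lambda\|\Sigma\|\le d/4$ and $\zeta\in(0,1]$. There are explicit closed convex sets $(K_\omega)_{\omega\in\Omega}$, with separation oracles of cost $\mathrm{poly}(n,d,1/\zeta)$, such that*
$$K\subset\bigcup_{\omega}K_\omega\subset e^{340\zeta}K,\qquad \log|\Omega|=O\big(\zeta^{-1/2}\log(2/\zeta)\log 2n\big).$$

The exponent $1/2$ is that of the entropy of convex functions (Bronshtein, 1976). Nets of potentials also appear in the statistical analysis of max-SW (Boedihardjo, 2024). We sample from the union by the method of Karp & Luby (1983).

> **Algorithm 1: PAC-SW for $\tau\le1/4$.**
> 1. Estimate the volume of every $K_\omega$.
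> 2. Draw $\omega$ proportionally to volume, then draw $v$ uniformly in $K_\omega$.
> 3. Accept $v$ with probability $\mathbf 1_K(v)/\#\{\omega':v\in K_{\omega'}\}$. Otherwise return to step 2.
> 4. Return $v/|v|$, smoothed as in Lemma A1.

The cost is polynomial in $|\Omega|e^{\zeta d}$. Balancing $\zeta^{-1/2}$ against $\zeta d$ gives $d^{1/3}$.

The lower bound comes from a matching balance. We encode a graph on $m$ vertices in $O(m)$ blocks of points spaced along a line. The blocks stay apart as long as they move by $O(1/m)$, so a good cut raises $\lambda H$ by about $d/m^2$. This gain outweighs the entropy of the cuts when $m$ is below about $d^{1/3}$.

## 4. Large Eigenvalues and Lower Orders

A few directions of large variance do not prevent efficient optimization, as is also the case for Ising models (Koehler et al., 2022). The same argument handles $p<2$ once the cost is smoothed. Proofs are in Appendix A3.

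**Theorem 4.** *Suppose that at most $k$ eigenvalues of $\Sigma$ exceed $s>0$, and let $\varepsilon\in(0,1]$.*

*(i) If $p=2$ and $\lambda s\le d/8$, accuracy $\varepsilon$ is achievable in time $N^{O(k+1)}\mathrm{poly}(1/\varepsilon)$.*

*(ii) Let $1\le p<2$ and $\kappa=(\lambda^2s^p/d^p)^{1/(2-p)}$. There are $c_p,C_p>0$ such that, if $\kappa\le c_pd$, accuracy $\varepsilon$ is achievable in time $N^{O(k+1)}e^{C_p\kappa}\mathrm{poly}(1/\varepsilon)$.*

*(iii) Fix $1\le p<2$ and $a\in(0,1)$. On instances with $k=0$, $\kappa\le d^a$ and $n=O(d^2)$, accuracy $1$ is NP-hard. Under ETH, it takes time $\exp(\tilde\Omega(d^a))$.*

**Choice of the order.** For $\|\Sigma\|\le1$, polynomial time extends to $\lambda\asymp d^{p/2}$ and to no larger power of $d$. Order two therefore allows a much weaker penalty than order one.

**Bounded supports.** Data of diameter $\Delta$ satisfy $\mathrm{tr}\,\Sigma\le\Delta^2/2$. At most $4\lambda\Delta^2/d$ eigenvalues then exceed $d/(8\lambda)$, so for $p=2$ accuracy $1$ takes time $N^{O(1+\lambda\Delta^2/d)}$.

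## 5. An Illustration

Even in the polynomial phase, simpler methods can miss the optimum by a constant. Let $p=2$, $d$ be even and $\lambda=d/8$. Take $\nu_n=\delta_0$, and let $\mu_n$ be uniform on $\{\pm\sqrt d\,e_i:i\le d/2\}$. Then $\Sigma$ is a projection and $H(\theta)=2|\Sigma\theta|^2$.

Under $\rho_0$, $|\Sigma\theta|^2$ has law $\mathrm{Beta}(d/4,d/4)$. Laplace's method gives
$$\max J\longrightarrow\max_{0<u<1}\{2u+2\log(4u(1-u))\}\approx1.12 .$$
Theorem 3(i) reaches this value in polynomial time. By the same Beta law, the best of $e^{o(d)}$ uniform slices has $H\le1+o(1)$ with high probability.

Now let $\rho$ be a von Mises-Fisher law with axis $e$, and put $b=\mathbb E_\rho\langle\theta,e\rangle^2$. Rotational symmetry about $e$ gives $\int H\,d\rho\le1+b+O(1/d)$. The Donsker-Varadhan inequality gives
$$\lambda b-\mathrm{KL}(\rho\|\rho_0)\le\log\mathbb E_{\rho_0}e^{d\theta_1^2/8}=O(1).$$
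Hence $J(\rho)\le1+O(1/d)$ throughout this family.

## 6. Conclusion

We located two sharp thresholds for optimizing the PAC-Bayesian bound on adaptive SW, and found the complexity of each phase up to logarithms in the exponent. These are worst-case results for the uniform prior, and we have not evaluated the algorithms numerically. It remains open whether the thresholds persist for natural random data, and what replaces them for $p>2$.

## A1. Preliminaries

### A1.1. From Total Variation to the Objective

**Lemma A1.** *Let $\rho,\rho'$ be laws on the sphere with $\rho\le e^A\rho_\lambda$ and $\mathrm{TV}(\rho',\rho)\le\eta\le1/2$. Let $r\in(0,1)$. Draw $\theta\sim\rho'$, add a uniform point of $(r/2)\mathbb B$, and normalize. The resulting law $\hat\rho$ satisfies*
$$\mathrm{KL}(\hat\rho\|\rho_\lambda)\le A+8Nr+\eta\,\big(2+4N+d\log(3/r)\big).$$

*Proof.* Call this Markov kernel $T$. It preserves $\rho_0$, moves points by at most $r$, and has density at most $(3/r)^d$ with respect to $\rho_0$.

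Write $\rho'=(1-\eta)\alpha+\eta\alpha'$ with probability measures $\alpha,\alpha'$ such that $(1-\eta)\alpha\le\rho$. Then $\mathrm{KL}(\alpha\|\rho_\lambda)\le A+2\eta$. By data processing, $T$ does not increase $\mathrm{KL}(\cdot\|\rho_0)$. So (1) and (3) give
$$\mathrm{KL}(\alpha T\|\rho_\lambda)\le A+2\eta+8Nr,\qquad \mathrm{KL}(\alpha'T\|\rho_\lambda)\le4N+d\log(3/r).$$
Convexity of KL concludes the proof. ∎

Taking $A=0$, task (b) reduces to sampling $\rho_\lambda$ within total variation $\mathrm{poly}(\varepsilon/N)$.

### A1.2. From the Best Slice to PAC-SW

Suppose the data lie in the first $k<d$ coordinates. Under $\rho_0$, these coordinates of $\theta$ equal $R\vartheta$, where $\vartheta$ is uniform on $\mathbb S^{k-1}$ and independent of $R\ge0$. Thus $H(\theta)=R^pH(\vartheta)$. Put $\Phi(b)=\log\mathbb Ee^{bR^p}$.

**Lemma A2.** *Let $\|\Sigma\|\le2$, $L\ge1/2$, $\gamma\in(0,1]$ and $\phi=\Phi(\lambda L)$. Assume $\gamma\phi\ge14k\log(2/\gamma)$. Then either task of Definition 1, at accuracy $\gamma\phi/10$, distinguishes $\max_{\mathbb S^{k-1}}H\le L$ from $\max_{\mathbb S^{k-1}}H\ge(1+2\gamma)L$ with bounded error.*

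*Proof.* In the first case, $\log Z\le\phi$.

In the second case, $H$ is $16$-Lipschitz by (3). So $H\ge(1+\gamma)L$ on a cap of radius $\gamma/32$ in $\mathbb S^{k-1}$. By the volumetric covering bound, this cap has measure at least $(\gamma/96)^k$. Since $\Phi$ is convex and $\Phi(0)=0$,
$$\log Z\ge(1+\gamma)\phi-k\log(96/\gamma)\ge(1+\gamma/2)\phi .$$
The number $\phi$ is given by a one-dimensional Beta integral, and can be computed within $0.1$ in polynomial time. Hence task (a) separates the two cases.

For task (b), let $F=\{H(\vartheta)\le L\}$. In the first case, every sample lies in $F$. In the second, $\rho_\lambda(F)\le e^\phi/Z\le e^{-\gamma\phi/2}$. The inequality
$$\mathrm{KL}(\rho\|\rho_\lambda)\ge\rho(F)\log(1/\rho_\lambda(F))-\log2$$
then gives $\rho(F)\le1/2$. ∎

**Lemma A3.** *(a) For $p=2$ and each $\epsilon>0$, there is $c>0$ such that $\Phi((1+\epsilon)d/2)\ge cd$ for large $d$.*

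*(b) For $p<2$, $d\ge16$ and $0<b\le d$, we have $\Phi(b)\ge2d\,(b/4d)^{2/(2-p)}-O(1)$.*

*Proof.* We have $R\ge|\theta_1|$. The density of $\theta_1$ is proportional to $(1-u^2)^{(d-3)/2}$, with a prefactor of order $\sqrt d$. Integrating over $[t,t+d^{-1/2}]$ gives
$$\Phi(b)\ge bt^p+\tfrac d2\log\big(1-(t+d^{-1/2})^2\big)-O(1).$$
For (a), take a small fixed $t$. For (b), take $t=(b/4d)^{1/(2-p)}\le1/4$. The first term is then $4dt^2$ and the second is at least $-2dt^2-2$. ∎

### A1.3. From Cuts to the Best Slice

Let $G$ be as in Theorem 2, with edge set $E$, so that $m/2\le|E|\le Dm/2$. Write $\mathbb E_i$ and $\mathbb E_{ij\in E}$ for uniform averages over vertices and edges. For $\xi\in\mathbb R^m$, set
$$\mathrm{Cut}_p(\xi)=\mathbb E_{ij\in E}|\xi_i-\xi_j|^p,\qquad \Delta(\xi)^2=\mathbb E_i(|\xi_i|-1)^2 .$$
The degree bound gives
$$\mathrm{Cut}_2(\xi)\le4D\,\mathbb E_i\xi_i^2.\tag{5}$$
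The next lemma is a penalty argument familiar from matrix norm problems (Bhaskara & Vijayaraghavan, 2011).

**Lemma A4.** *Let $c_0>0$ and $0<\alpha\le c_0g_0/(32D^2)$. Suppose that for all $\vartheta\in\mathbb S^{m-1}$, with $\xi=\sqrt m\,\vartheta$,*
$$H(\vartheta)\le L_0+\alpha\,\mathrm{Cut}_p(\xi)-c_0\Delta(\xi)^2,$$
*and that the two sides differ by at most $\alpha g_0/2$ when $\xi\in\{\pm1\}^m$. Put $L=L_0+\alpha(2^p\ell+g_0/2)$. If $\mathrm{mc}(G)\le\ell$, then $\max H\le L$. If $\mathrm{mc}(G)\ge\ell+g_0$, then $\max H\ge L+\alpha g_0$.*

*Proof.* By (5), the seminorm $\mathrm{Cut}_p^{1/p}$ is at most $2\sqrt D\,(\mathbb E_i\xi_i^2)^{1/2}$. Comparing $\xi$ with its sign vector gives $\mathrm{Cut}_p(\xi)\le2^p\mathrm{mc}(G)+8D\Delta(\xi)$. The first claim follows from
$$8D\alpha\Delta-c_0\Delta^2\le16D^2\alpha^2/c_0\le\alpha g_0/2 .$$
For the second, evaluate $H$ at an optimal cut. ∎

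## A2. Postponed Proofs for Section 3

Define $\chi(r)=r^2\log r$ for $r\ge1$, and $\chi(r)=(r^2-1)/2$ for $r\le1$. Since $H$ is nonnegative and $2$-homogeneous,
$$K=\{v:\chi(|v|)\le\beta H(v)\}.$$
The function $\chi(r)-r^2/2$ has derivative $2r\log^+r$, which is nonnegative and nondecreasing. Therefore
$$v\mapsto\chi(|v|)-|v|^2/2\quad\text{is convex}.\tag{6}$$

### A2.1. Proof of Proposition 1 and Theorem 3(i)

We have
$$\chi(|v|)-\beta H(v)=\big[\chi(|v|)-|v|^2/2\big]+\max_\pi v^\top(I/2-\beta V_\pi)v .$$
By (2), $\beta V_\pi\preceq I/2$. With (6), this makes the left side convex, so $K$ is convex. The inclusions follow from $0\le\beta H\le1/2$ on the sphere.

Sorting finds a maximizing $\pi$, which gives a subgradient and hence a separation oracle. Theorem 1, equation (4) and Lemma A1 now prove Theorem 3(i). ∎

### A2.2. Proof of Proposition 2

The case $\Sigma=0$ is trivial. Otherwise, center the pooled data, and rescale the data and $\lambda$ so that $\|\Sigma\|=1/9$ and $\lambda H$ is unchanged. Then $\beta\le9/4$.

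For $|v|\le3$, let $u_1\le\dots\le u_n$ and $w_1\le\dots\le w_n$ be the sorted values of $\langle v,x_i\rangle$ and $\langle v,y_i\rangle$. With $M(v)=\frac1n\sum_iu_iw_i$,
$$H(v)=2v^\top\Sigma v-2M(v),\qquad \frac1n\sum_i(u_i^2+w_i^2)\le2.\tag{7}$$
In particular, $|u_i+w_i|\le2\sqrt n$.

**The potentials.** Let $s_0=0$ and $s_{j+1}=s_j+\sqrt\zeta\max(1,s_j)$. Let $S$ consist of the numbers $\pm s_j$ with $s_j\le2\sqrt n$, and write $r_s=\max(1,|s|)$. Then $|S|=O(\zeta^{-1/2}\log2n)$.

An element $\omega\in\Omega$ is a choice, for each $s\in S$, of
$$a_s\in\zeta r_s\mathbb Z\cap[-6r_s,6r_s],\qquad c_s\in\zeta r_s^2\mathbb Z\cap[-16r_s^2,16r_s^2].$$
This gives the stated bound on $|\Omega|$. Put $b_s=s-a_s$ and define the convex functions
$$f_\omega(u)=\max_{s\in S}\{b_su-c_s-7\zeta r_s^2\},\qquad g_\omega(w)=\max_{s\in S}\{a_sw-a_sb_s+c_s-7\zeta r_s^2\},$$
$$M_\omega(v)=\frac1n\sum_i\big[f_\omega(\langle v,x_i\rangle)+g_\omega(\langle v,y_i\rangle)\big].$$

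**Every $\omega$ is almost feasible.** Suppose $|u+w|\le2\sqrt n$. Choose $s\in S$ between $0$ and $u+w$ with $|u+w-s|\le\sqrt\zeta\,r_s$. Using this $s$ in both maxima,
$$\begin{aligned}f_\omega(u)+g_\omega(w)&\ge uw-(u-a_s)(w-b_s)-14\zeta r_s^2\\&\ge uw-\tfrac14(u+w-s)^2-14\zeta r_s^2\\&\ge uw-15\zeta(1+2u^2+2w^2).\end{aligned}$$
Averaging over the sorted pairs and using (7),
$$M_\omega(v)\ge M(v)-75\zeta\qquad\text{for all }\omega\text{ and all }|v|\le3.\tag{8}$$

**Some $\omega$ is almost optimal.** Fix $v$ with $|v|\le3$. Join the points $(u_i,w_i)$ by a polygonal line, and extend it by two rays of slope one. Parametrize it as $(U(s),W(s))$ with $U(s)+W(s)=s$. Both coordinates are nondecreasing and $1$-Lipschitz.

By (7), some pair has $u_i^2+w_i^2\le2$. Its parameter $s_*$ satisfies $|s_*|\le2$. Set
$$P(s)=\int_{s_*}^sU\,dW,\qquad Q=UW-P,$$
so that $dQ=W\,dU$. Then $|U(s)|,|W(s)|\le5r_s$ and $|P(s)|\le15r_s^2$.

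Let $(u,w)=(U(s'),W(s'))$ be any point of the curve. Monotonicity gives, for every $s$,
$$W(s)u-P(s)\le uw-P(s'),\qquad U(s)w-Q(s)\le uw-Q(s').\tag{9}$$
The two right sides sum to $uw$.

Let $a_s$ and $c_s$ be the grid points nearest to $U(s)$ and $P(s)$. Omitting the argument $s$,
$$|a_s-U|=|b_s-W|\le\tfrac12\zeta r_s,\qquad|c_s-P|\le\tfrac12\zeta r_s^2,$$
$$|a_sb_s-UW|=|a_s-U|\,|W-a_s|\le\tfrac{11}2\zeta r_s^2 .$$
Since $r_s|z|/2\le(r_s^2+z^2)/4$ for all $z$, the offset $7\zeta r_s^2$ absorbs every error proportional to $r_s^2$. Hence
$$f_\omega(u)\le\max_s\{W(s)u-P(s)\}+\tfrac\zeta4u^2,\qquad g_\omega(w)\le\max_s\{U(s)w-Q(s)\}+\tfrac\zeta4w^2 .$$
By (9) and (7), this $\omega$ satisfies
$$M_\omega(v)\le M(v)+\zeta/2.\tag{10}$$

**The convex sets.** Put $H_\omega(v)=2v^\top\Sigma v-2M_\omega(v)+\zeta$. By (8) and (10),
$$H\le\max_\omega H_\omega\le H+151\zeta\quad\text{on }3\mathbb B.$$
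Define
$$K_\omega=\{v\in3\mathbb B:\chi(|v|)-\beta H_\omega(v)\le0\}.$$
The defining function is convex by (6), because $2\beta\Sigma\preceq I/2$ and $M_\omega$ is convex. Its subgradients give the separation oracle.

By (3), $K\subset e\mathbb B\subset3\mathbb B$, so the sets $K_\omega$ cover $K$. Conversely, if $v\in K_\omega$ and $|v|\ge1$, then
$$\log|v|\le\beta H(v/|v|)+151\beta\zeta\le\beta H(v/|v|)+340\zeta.$$
Hence $K_\omega\subset e^{340\zeta}K$. ∎

### A2.3. Upper Bounds in Theorem 3(ii) and (iii)

**High accuracy.** With exact volumes and samples, Algorithm 1 accepts a uniform point of $K$. The acceptance probability is
$$\frac{\mathrm{vol}(K)}{\sum_\omega\mathrm{vol}(K_\omega)}\ge q_0:=|\Omega|^{-1}e^{-340\zeta d}.$$
Estimating this probability from $O(q_0^{-1}\eta^{-2})$ proposals gives $\mathrm{vol}(K)$ within a factor $1\pm O(\eta)$.

Apply Theorem 1 to each $K_\omega$ with error $\eta'=\eta q_0/|\Omega|$ and $v_0=\eta'\min(1,\mathrm{vol}(\mathbb B))$. Give weight zero to the sets certified to be small. With probability $1-\eta$ all volume estimates succeed, and the proposal law then changes by $O(\eta q_0)$ in total variation. So the accepted law changes by $O(\eta)$, and the acceptance probability by a factor $1\pm O(\eta)$.

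By Lemma A1, accuracy $\varepsilon$ costs $\mathrm{poly}(n,d,|\Omega|,e^{\zeta d},1/\varepsilon)$. Taking $\zeta=d^{-2/3}$ proves the first bound of (ii).

**Accuracy $\zeta d$.** If $\zeta d\le\log|\Omega|$, the preceding algorithm already runs in the stated time. Otherwise, choose the $K_\omega$ of largest estimated volume. When the estimates succeed,
$$\frac{\mathrm{vol}(K)}{2|\Omega|}\le\mathrm{vol}(K_\omega)\le e^{340\zeta d}\,\mathrm{vol}(K).$$
This determines $\log Z$ within $O(\zeta d)$. Since $K_\omega\subset e^{340\zeta}K$, the direction of a uniform point of $K_\omega$ has law at most $2|\Omega|e^{340\zeta d}\rho_\lambda$. Lemma A1 gives accuracy $O(\zeta d)$, and it remains to divide $\zeta$ by a constant.

**The third phase.** Draw $\theta\sim\rho_0$ and accept it with probability $e^{\lambda H(\theta)-4\tau d}\in[e^{-4\tau d},1]$. Accepted slices have law $\rho_\lambda$, and the acceptance rate estimates $Ze^{-4\tau d}$. ∎

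### A2.4. Lower Bound in Theorem 3(ii)

**The data.** Let $\tau>1/8$. Fix $\eta>0$ with $3D\eta^2\le1$ and $\tau':=\tau/(1+3D\eta^2)>1/8$. Let $q=m+|E|$, and let $\delta\le\eta$ be chosen below.

Write directions as $(t,z)\in\mathbb R\times\mathbb R^m$. To each vertex and each edge, attach two linear forms:
$$\text{vertex }i:\qquad A=\sqrt q\,z_i,\qquad B=\sqrt{q/m}\;\delta t,$$
$$\text{edge }ij:\qquad A=\tfrac\eta2\sqrt{qm/|E|}\,(z_i-z_j),\qquad B=\eta\sqrt{q/|E|}\;\delta t .$$
Number these pairs $(A_l,B_l)$ for $1\le l\le q$, and put $c_l=\eta l/q$. Block $l$ has two $x$-points and two $y$-points, defined by their projections:
$$x:\ (c_l+1)t\pm(A_l+B_l),\qquad\qquad y:\ (c_l-1)t\pm(A_l-B_l).$$
By (5), the pooled second moment in direction $(t,z)$ is at most
$$(1+\eta^2)t^2+\frac1q\sum_l(A_l^2+B_l^2)\le(1+\eta^2)(1+\delta^2)t^2+(1+D\eta^2)|z|^2 .$$
Hence $\|\Sigma\|\le1+3D\eta^2\le2$.

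**The cost.** Match the points in increasing order within each block. The two differences in block $l$ are $2t\pm2\min(|A_l|,|B_l|)$, so
$$H\le\bar H:=4t^2+\frac4q\sum_l\min(A_l^2,B_l^2).$$
Equality holds if $\eta|t|/q>2\max_l(|A_l|+|B_l|)$. Indeed, within each sample the blocks then occupy disjoint intervals, in the same order for both samples.

If $t=0$, then $\bar H=0$. Otherwise put $\xi=\sqrt m\,z/(\delta t)$. On the unit sphere, $t^2=1-\delta^2t^2\,\mathbb E_i\xi_i^2$. Therefore
$$\bar H=4\big(1+\delta^2t^2\Psi(\xi)\big),\qquad \Psi(\xi)=\eta^2\,\mathbb E_{ij\in E}\min\Big(\frac{(\xi_i-\xi_j)^2}4,1\Big)-\mathbb E_i(\xi_i^2-1)_+ .$$

We claim that $\max\Psi=\eta^2\mathrm{mc}(G)$. Clip $\xi$ to $[-1,1]^m$. Since $u\mapsto\min(u^2/4,1)$ is $1$-Lipschitz, the first term falls by at most $2D\eta^2\,\mathbb E_i(|\xi_i|-1)_+$. The penalty disappears, and it was at least $2\,\mathbb E_i(|\xi_i|-1)_+$. So clipping does not decrease $\Psi$. On the cube, $\Psi$ is a convex quadratic and is maximized at a sign vector. This proves the claim.

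At a sign vector, $t^2=1/(1+\delta^2)$ and $|A_l|+|B_l|\le C_D\delta|t|$ for a constant $C_D$. Take $\delta=c\eta/m$ with $c=c(D)$ small enough. Then $H=\bar H$ at every sign vector.

**The gap.** Put $L=4(1+\delta^2\eta^2\ell)\in[4,8]$. If $\mathrm{mc}(G)\le\ell$, then $\max H\le L$. If $\mathrm{mc}(G)\ge\ell+g_0$ and $\delta^2\le g_0/2$, then
$$\max H\ge L+2\delta^2\eta^2g_0\ge(1+2\gamma)L,\qquad\gamma=\delta^2\eta^2g_0/8\asymp m^{-2}.$$

Embed the data in dimension $d=\lceil(m\log m)^{2/(1-a)}\rceil$ and take $\lambda=\tau'd$. Then $\lambda\|\Sigma\|\le\tau d$ and $\lambda L\ge4\tau'd$, where $4\tau'>1/2$. Lemma A3(a) gives
$$\gamma\phi\gtrsim d/m^2\ge d^a\log^2m .$$
Since $a\ge1/3$, we also have $d^a\ge d^{(1-a)/2}\ge m\log m$. For large $m$, Lemma A2 therefore applies with $k=m+1$, and $d^a\le\gamma\phi/10$.

So accuracy $d^a$ decides the problem of Theorem 2. The reduction is polynomial and $m=\tilde\Theta(d^{(1-a)/2})$, which proves both claims. ∎

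### A2.5. Lower Bound in Theorem 3(iii)

**Two laws that reward sign vectors.** Let $X,X'$ be independent and uniform on $\{\pm\sqrt m\,e_i\}$. Let $Y$ equal $X+X'$ or $0$, according to an independent fair coin.

Fix $\vartheta\in\mathbb S^{m-1}$ and $\xi=\sqrt m\,\vartheta$, and let $u,u'$ be the projections of $X,X'$. Pair $u$ with $u+u'$ if $|u|>|u'|$, and with $0$ if $|u|<|u'|$. Break ties by a fair coin. By exchangeability, the partner of $u$ has the law of $\langle\vartheta,Y\rangle$. Its distance from $u$ is $\min(|u|,|u'|)$. By Jensen's inequality, this coupling costs
$$\mathbb E\min(u^2,u'^2)=1-\tfrac12\mathbb E|u^2-u'^2|\le1-\tfrac12\mathbb E|u^2-1|\le1-\tfrac12\Delta(\xi)^2.\tag{11}$$

**The data.** Let $\eta,\alpha,w\in(0,1/2]$ be constants, with $w$ rational. With probability $1/2$, let $T=2\sqrt m\,e_i$ for a uniform vertex. Otherwise let $T=\sqrt{2\alpha m}\,(e_i-e_j)$ for a uniform edge. Then
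$$\mathbb E\langle\vartheta,T\rangle^2=2+\alpha\,\mathrm{Cut}_2(\xi).$$
Define
$$\mu_n=w\,\mathrm{Law}(T/\sqrt w)+(1-w)\,\mathrm{Law}(\eta X),\qquad\nu_n=w\,\delta_0+(1-w)\,\mathrm{Law}(\eta Y).$$
After repeating points, these are uniform measures on $n=O(m^3)$ points. By (5), $\|\Sigma\|\le1+2D\alpha+\eta^2$.

**The cost.** Couple the components separately. By (11),
$$H(\vartheta)\le2+(1-w)\eta^2+\alpha\,\mathrm{Cut}_2(\xi)-\tfrac14\eta^2\Delta(\xi)^2.\tag{12}$$
If $\xi$ is a sign vector, the projection of $\nu_n$ is supported on $\{0,\pm2\eta\}$. The projection of $\eta X$ lies at distance $\eta$ from this set. Every coupling therefore costs at least
$$(1-w)\eta^2+\mathbb E\big(|\langle\vartheta,T\rangle|-2\eta\sqrt w\big)_+^2 .$$
This is within $O(\sqrt w)$ of the right side of (12).

**The gap.** Let $\tau>1/4$. Choose $\eta$, then $\alpha$, then $w$ small enough that $\|\Sigma\|\le2$, Lemma A4 applies, and
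$$\tau':=\frac{\tau}{1+2D\alpha+\eta^2}>\frac14 .$$
We obtain a bounded level $L\ge2$ and a constant relative gap $\gamma>0$.

Take $d=Cm$ and $\lambda=\tau'd$. Then $\lambda\|\Sigma\|\le\tau d$ and $\lambda L\ge2\tau'd$, where $2\tau'>1/2$. Lemma A3(a) gives $\phi\ge cd$, with $c$ independent of $C$. For a large constant $C$, Lemma A2 applies at accuracy $c\gamma d/10$. Theorem 2 completes the proof. ∎

## A3. Postponed Proofs for Section 4

### A3.1. Convex Sections

Let $\mathcal E$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $s$. We may assume $\dim\mathcal E=k$.

For $p=2$, put $h=0$. For $p<2$, put $h=(8p\beta s)^{1/(2-p)}$, so that $\lambda h^p=(8p)^{p/(2-p)}\kappa$. Choose $c_p$ so that $\kappa\le c_pd$ implies $\beta h^p\le1/4$. Define
$$H_{h,\pi}(v)=\frac1n\sum_i\big(\langle v,x_i-y_{\pi(i)}\rangle^2+h^2|v|^2\big)^{p/2},\qquad H_h=\min_\pi H_{h,\pi}.$$
The cost is convex in the projected difference, so sorting still attains the minimum. On the sphere, $H\le H_h\le H+h^p$. Let $K^h$ be the star body with radial function $e^{\beta H_h}$.

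**Lemma A5.** *Under the assumptions of Theorem 4(i) or (ii), every section $K^h\cap(u+\mathcal E^\perp)$ is convex and has a polynomial-time separation oracle.*

*Proof.* Put $G_\pi(v)=|v|^p\log|v|-\beta H_{h,\pi}(v)$, with $G_\pi(0)=0$. Then $K^h=\bigcap_\pi\{G_\pi\le0\}$, and $G_\pi(v)>0$ forces $r=|v|>1$.

For $r>1$, the Hessian of $|v|^p\log|v|$ has eigenvalues
$$r^{p-2}(1+p\log r)\qquad\text{and}\qquad r^{p-2}\big(2p-1+p(p-1)\log r\big).$$
Both are at least $r^{p-2}$.

Let $w\in\mathcal E^\perp$ be a unit vector. For $p=2$, (2) gives $\beta\,\partial_w^2H_{0,\pi}\le8\beta s\le1$. For $p<2$, every positive definite quadratic form $Q$ satisfies $\partial_w^2Q^{p/2}(v)\le p\,Q(v)^{p/2-1}Q(w)$. Hence
$$\beta\,\partial_w^2H_{h,\pi}(v)\le p\beta(hr)^{p-2}(4s+h^2)\le r^{p-2}.$$

So $G_\pi$ is convex on every segment parallel to $\mathcal E^\perp$ on which it is positive. It cannot then be positive between two zeros on such a line, which proves that the sections are convex.

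If $v\notin K^h$, sorting gives a $\pi$ with $G_\pi(v)>0$. Let $v'\in K^h\cap(v+\mathcal E^\perp)$. On the segment from $v$ to $v'$, the function $G_\pi$ is convex up to its first zero. Thus $\langle\nabla G_\pi(v),v'-v\rangle<0$, which gives the oracle. ∎

### A3.2. Proof of Theorem 4(i) and (ii)

It suffices to estimate $\mathrm{vol}(K^h)$ and sample $K^h$, with error $O(\eta)$, in time $N^{O(k+1)}\mathrm{poly}(1/\eta)$. Indeed, we may then accept each direction with probability $e^{\lambda(H-H_h)}\ge e^{-\lambda h^p}$. This yields $\rho_\lambda$, and the acceptance rate yields $Z$. We take $\eta=e^{-\lambda h^p}\mathrm{poly}(\varepsilon/N)$ and apply Lemma A1.

For $k=0$, Theorem 1 and Lemma A5 give what is needed. Assume $k\ge1$.

**No section is too large.** Let $1\le\Lambda=O(N)$ bound both $\beta H_h$ and its Lipschitz constant on the sphere. For $u\in\mathcal E$, let $V(u)$ be the $(d-k)$-dimensional volume of the section at $u$, and put $\bar u=\max(1,|u|)$.

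Take $v$ in this section and $z\in\mathcal E$ with $|z|\le\bar u/(4d\Lambda)$. We claim that $v+z\in e^{1/d}K^h$. If $|v|<1$, then $|v+z|\le e^{1/d}$. If $|v|\ge1$, adding $z$ raises $\log|v|$ by at most $1/(4d)$ and changes $\beta H_h(v/|v|)$ by at most $1/(2d)$. The claim follows in both cases.

Let $b_k$ be the volume of the unit ball of $\mathcal E$. By Fubini's theorem,
$$V(u)\,b_k\Big(\frac{\bar u}{4d\Lambda}\Big)^k\le e\,\mathrm{vol}(K^h).$$
Consider the probability density
$$q(u)=\frac{\bar u^{-k}\,\mathbf 1_{|u|\le e^\Lambda}}{b_k(1+k\Lambda)}$$
on $\mathcal E$. Under $q$, the weight $w(u)=V(u)/(q(u)\mathrm{vol}(K^h))$ has mean one and is at most
$$A=e(1+k\Lambda)(4d\Lambda)^k=N^{O(k)}.$$

**Resampling.** Draw $u_1,\dots,u_M\sim q$ with $M=\lceil A/\eta^2\rceil$, and put $w_j=w(u_j)$. Then $\mathbb E|\frac1M\sum_jw_j-1|\le\eta$.

Apply Theorem 1 to each section, with error $\eta/M$ and with $v_0$ equal to $\eta\min(1,\mathrm{vol}(\mathbb B))$ times the minimum of $q$ on its support. Note that $\log(1/v_0)$ is polynomial. With probability $1-\eta$, the estimates of $V(u_j)/q(u_j)$ have the form $\hat w_j\mathrm{vol}(K^h)$ with $|\hat w_j-w_j|\le\eta(w_j+1)$. Their average estimates $\mathrm{vol}(K^h)$ with relative error $O(\eta)$.

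Now choose $j$ proportionally to these estimates and sample the section at $u_j$. For a function $0\le f\le1$, let $f_j$ be its mean on that section. The expectation of $\frac1M\sum_jw_jf_j$ is the mean of $f$ on $K^h$, and
$$\left|\frac{\sum_j\hat w_jf_j}{\sum_j\hat w_j}-\frac1M\sum_jw_jf_j\right|\le\Big|1-\frac1M\sum_j\hat w_j\Big|+\frac1M\sum_j|\hat w_j-w_j| .$$
If all $\hat w_j$ vanish, the right side is at least one, so any output obeys this bound. On the event that the estimates succeed, the right side has expectation $O(\eta)$. The output is therefore within total variation $O(\eta)$ of the uniform law on $K^h$. ∎

### A3.3. Proof of Theorem 4(iii)

Let $\nu_n=\delta_0$. Let $\mu_n$ spread half its mass uniformly over the points $\sqrt m\,e_i$, and half over the points $\eta\sqrt m\,(e_i-e_j)$ for $ij\in E$. Then $n=O(m^2)$, and $\|\Sigma\|\le1$ for a small constant $\eta$. With $\xi=\sqrt m\,\vartheta$,
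$$H(\vartheta)=\tfrac12\mathbb E_i|\xi_i|^p+\tfrac12\eta^p\,\mathrm{Cut}_p(\xi).$$
We have $u^p\le(2-p)u+(p-1)u^2$ for $u\ge0$, and $\mathbb E_i|\xi_i|=1-\Delta(\xi)^2/2$. Therefore
$$H(\vartheta)\le\tfrac12+\tfrac12\eta^p\,\mathrm{Cut}_p(\xi)-\tfrac{2-p}4\Delta(\xi)^2,$$
with equality at sign vectors. For small $\eta$, Lemma A4 gives a level $L\in[1/2,1]$ and a constant relative gap $\gamma$.

Take $s=1$, $d=\lceil(Cm)^{1/a}\rceil$ and $\lambda=d^{(p+a(2-p))/2}\le d$. Then $\kappa=d^a$, and Lemma A3(b) gives $\phi\ge cd^a-O(1)$. For a large constant $C$, Lemma A2 applies with $\gamma\phi\ge10$. Since $m\asymp d^a$, Theorem 2 completes the proof. ∎
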